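# Guaranteed probability of error for arbitrary learning rules

Claude

*Autonomous unpublished manuscript*

**Abstract** Campi (2010) built a classifier with an *unknown* option whose probability of error has a Beta distribution that does not depend on how the data are generated. That classifier is determined by a subset of the examples, and nothing is guaranteed about how often it answers. We show that the universal law needs neither compression nor held-out data. Any learning rule can be run inside a *sweep algorithm* that uses the same $N$ examples for learning and for certification. The error of its ideal version is exactly $Beta(k,N+1-k)$, and the error of its real version is never larger. The errors of the ideal version for $k=1,\dots,N$ are jointly distributed as uniform order statistics. With a plug-in rule, the probability of *unknown* tends to the smallest possible value for every distribution, and it does so at the minimax rate $N^{-2/(d+2)}$ over a Lipschitz class. Machines that obtain the Beta law by compression, without holding data out, cannot improve on $N^{-2/(d+3)}$.

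**Keywords** Guaranteed generalization error · Reject option · Tolerance regions · Minimax rates

## 1 Introduction

### 1.1 Preliminaries and notations

An example $z=(x,y)\in\mathbb R^d\times\{0,1\}$ is drawn from an unknown probability $\mu$. The label $y$ may or may not be a function of the instance $x$. A classifier $g$ takes values in $\{0,1,\textit{unknown}\}$, and it *errs* on $(x,y)$ if $g(x)=1-y$. We write

$$PE(g)=\mu\{g\text{ errs}\},\qquad PU(g)=\mu\{g(x)=\textit{unknown}\}.$$

If $g$ uses a random number when it answers, both probabilities are averaged over that number. A classifier trained on $N$ independent examples has random $PE$ and $PU$. The symbols $\mathbb P$ and $\mathbb E$ refer to this randomness. All maps are assumed jointly measurable, and $x^{(1)}$ is the first attribute of $x$.

### 1.2 The universal law and its cost

Theorem 1 of Campi (2010) concerns the Guaranteed Error Machine (GEM), a decision list of ellipsoids and balls with a parameter $k$. If $x$ has a density, the error of the ideal GEM is $Beta(k,N-k)$, and the error of the real GEM is no larger.

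The proof relies on compression: the classifier is rebuilt from the first example and $k$ others, and further examples on which it does not err leave it unchanged. The usual way to obtain a Beta law for a general learning rule is instead to split the data. The examples used for training are then missing from the law, which becomes wider.

Neither argument says anything about $PU$. We ask whether one machine can have the exact law for the whole sample, learn without restriction, and abstain as little as possible.

### 1.3 The sweep machine

Our machine scans the instance space. On each stretch between two consecutive examples it uses a classifier trained on all the examples already passed. It starts with a budget of $k$ mistakes and spreads what is left over the remaining stretches. Like GEM, it has a real and an ideal version. We prove three results.

- **Theorem 1.** For every learning rule, the ideal machine has error $Beta(k,N+1-k)$, and the joint law over all $k$ is universal. No density is needed if a random tag is attached to each instance.
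- **Theorem 2.** The excess of $PU$ over its optimal value is bounded by the estimation error of the learning rule plus an explicit remainder.
- **Theorem 3.** Over a Lipschitz class this excess has the best possible order. A compression machine can reach that order only by withholding a constant fraction of the sample from its Beta law.

### 1.4 Bibliographical notes

GEM was extended to class-wise guarantees by Carè et al. (2018). Campi and Garatti (2023) give bounds for compression schemes, including a generalized GEM, without non-degeneracy assumptions. Calafiore (2026a) proves the exact Beta law for all projective rules with a boundary of fixed size, and Calafiore (2026b) gives sharp bounds when the boundary is not unique. All these results certify a decision through a subsample that determines it.

The Beta law for a score fixed in advance goes back to Wilks (1941). Its use with a held-out sample is analyzed by Vovk (2012). Full conformal prediction does not split the data, but it has no comparable distribution-free guarantee (Bian and Barber 2023).

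Two earlier ideas are closest to ours. The first is that of statistically equivalent blocks (Tukey 1947; Fraser 1951, 1953; Kemperman 1956). There too, later steps may depend on the observations already met, but blocks are cut off one at a time. In our Theorem 4 all $N+1$ sets grow together, and each stretch is divided among them in an arbitrary way. This is what allows any classifier to act on a stretch. The second is progressive validation (Blum et al. 1999), which tests each example before training on it and predicts with a randomly chosen intermediate classifier. It yields concentration inequalities rather than an exact law.

We also borrow several tools. Computing moments by counting subsets of a pooled sample follows Campi (2010). Dividing the remaining budget by the remaining time is the re-solving rule of on-line allocation (Jasin and Kumar 2012). The optimal trade-off between error and rejection is due to Chow (1970); for plug-in rules see Herbei and Wegkamp (2006) and Lei (2014). Our use of margin conditions and of Assouad's method follows Audibert and Tsybakov (2007). The idea that information must be paid for with errors is familiar from apple tasting (Helmbold et al. 2000).

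## 2 The sweep algorithm

The algorithm has two ingredients. The first is a real *sweep function* $\tau$ such that

$$\mu\{\tau(x)=t\}=0\quad\text{for every }t. \tag{1}$$

If $x$ has a density, $\tau(x)=x^{(1)}$ will do. For an arbitrary $\mu$, attach an independent uniform number in $[0,1]$ to every instance, including those to be classified, and let $\tau$ be this *tag*.

The second is a *base rule* $\mathcal A$. Given a finite, possibly empty, list $V$ of examples and a level $\rho\in[0,1]$, it returns a classifier $\mathcal A(V,\rho)$. We require only that:

- $\mathcal A(V,0)$ returns *unknown* everywhere;
- if $\mathcal A(V,\rho)$ errs on an example and $\rho'>\rho$, then $\mathcal A(V,\rho')$ errs on it too.

One may think of $\rho$ as the error that the rule aims at, but no accuracy is assumed. In particular, any learning algorithm becomes a base rule if its output is used for all $\rho>0$.

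Fix $k\in\{1,\dots,N\}$.

**THE REAL SWEEP ALGORITHM**

0. Number the examples so that the values $t_i=\tau(x_i)$ increase. Put $t_0=-\infty$, $t_{N+1}=+\infty$, $V_i=(z_1,\dots,z_i)$ and $a_0=k$.
1. For $i=0,\dots,N$, let
$$\rho_i=\frac{a_i}{N+1-i},\qquad g_i=\mathcal A(V_i,\rho_i).$$
If $i<N$, let $a_{i+1}=a_i-1$ when $g_i$ errs on $z_{i+1}$ or $\rho_i=1$, and let $a_{i+1}=a_i$ otherwise.
2. Return the classifier $\hat y_{N,k}$ that equals $g_i$ on $\mathcal R_i=\{x: t_i<\tau(x)\le t_{i+1}\}$.

The levels $\rho_i$ stay in $[0,1]$, and the values $0$ and $1$ are absorbing.

**THE IDEAL SWEEP ALGORITHM**

Run the real algorithm. On every $\mathcal R_i$ with $\rho_i=1$, replace $g_i$ by an answer that always counts as an error. Call the result $\hat y^{\rm id}_{N,k}$.

As in the ideal GEM, this answer is $1-y(x)$ when labels are deterministic. In general it can be taken to be the empty prediction.

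**Theorem 1** *Assume (1). For every $\mu$ and every base rule, the vector*

$$\big(PE(\hat y^{\rm id}_{N,1}),\dots,PE(\hat y^{\rm id}_{N,N})\big)$$

*has the law of the order statistics $U_{(1)}<\dots<U_{(N)}$ of $N$ independent uniform variables on $[0,1]$. In particular,*

$$\mathbb P\{PE(\hat y^{\rm id}_{N,k})\le u\}=\sum_{i=k}^{N}\binom Ni u^i(1-u)^{N-i},\qquad 0\le u\le1. \tag{2}$$

*Moreover, $PE(\hat y_{N,k})\le PE(\hat y^{\rm id}_{N,k})$ for all $k$, so (2) holds with "$\ge$" for the real algorithm.*

As an illustration, take $N=k=1$, let $\tau$ be the tag, and suppose that $g_0$ ignores the tag and has error $e$. With probability $e$ the example is misclassified. The final error is then $et_1$, which is uniform on $[0,e]$. Otherwise the ideal error is $et_1+1-t_1$, which is uniform on $[e,1]$. The mixture is uniform on $[0,1]$ whatever the value of $e$.

All theorems are proved in Sect. 5.

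## 3 Practical use of the sweep algorithm

(i) *Comparison with GEM.* Formula (2) is Campi's formula with $N$ in place of $N-1$. No example has a special role, and the output does not depend on the order in which the data are supplied. The classifier may be of any type and may depend on all the examples. The computational cost is $N+1$ calls to the base rule.

(ii) *Choosing $k$ afterwards.* The joint law allows the user to inspect all $N$ classifiers before selecting one.

**Corollary 1** *Assume (1). For any fixed $u_1,\dots,u_N$ and any data-dependent $\hat k$,*

$$\mathbb P\{PE(\hat y_{N,\hat k})>u_{\hat k}\}\le \mathbb P\{U_{(k)}>u_k\text{ for some }k\}.$$

*Proof* The event on the left implies that $PE(\hat y^{\rm id}_{N,k})>u_k$ for some $k$. □

By the one-sided inequality of Massart (1990), the right-hand side is at most $\delta\le1/2$ when $u_k=(k-1)/N+\sqrt{\ln(1/\delta)/(2N)}$.

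(iii) *Other prediction problems.* The proof uses only that the error sets are nested in $\rho$. It applies unchanged to multiclass labels and to prediction intervals, with the whole label space in the role of *unknown*.

(iv) *Doing without tags.* Section 4 uses tags and a base rule that ignores them. If $x$ has a density, tags can be replaced by a function of $x$. Partition $\mathbb R^d$ into cubes $Q$ and, before seeing the data, draw independent uniform numbers $\omega_Q$. For $x\in Q$ put

$$\tau(x)=x^{(1)}+\omega_Q \pmod 1.$$

Condition (1) holds for every draw, so Theorem 1 remains exact. When the $N$ training instances and a new one lie in different cubes, their $\tau$ values are independent and uniform, as tags are. Hence $\mathbb E\,PU$ changes by at most $\binom{N+1}2\max_Q\mu\{x\in Q\}$. For a bounded density and cubes of side $N^{-3}$, this is $O(1/N)$.

## 4 The size of the unknown region

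Throughout, $\epsilon=k/(N+1)$, which is the mean of (2). Put

$$\eta(x)=\mu\{y=1\mid x\},\qquad q=\min(\eta,1-\eta),\qquad L=\int q\,d\mu,$$

so that $L$ is the Bayes risk. The benchmark is

$$PU^*(\epsilon)=\inf\{PU(g):PE(g)\le\epsilon\},$$

where $g$ may be randomized. This function is convex and nonincreasing. By Jensen's inequality, every algorithm with $\mathbb E\,PE\le\epsilon$ has $\mathbb E\,PU\ge PU^*(\epsilon)$.

Let $\tau$ be the tag. To break ties, assume that $x^{(1)}$ has no atoms. This can always be arranged by adding an artificial uniform attribute. Let $\hat\eta_n$ be any $[0,1]$-valued estimator of $\eta$ from $n$ examples that ignores their tags.

**THE PLUG-IN BASE RULE**

Given $i$ examples and a level $\rho$, return *unknown* everywhere if $i\le1$ or $\rho=0$. Otherwise:

1. Compute $\hat\eta$ from the first $\lceil i/2\rceil$ examples. Put $\hat h=\mathbb 1\{\hat\eta>1/2\}$ and $\hat q=\min(\hat\eta,1-\hat\eta)$.
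2. Order all instances by increasing $\hat q$, breaking ties by $x^{(1)}$.
3. Among the other $m=\lfloor i/2\rfloor$ examples, find the $\lceil\rho m\rceil$-th one, in this order, on which $\hat h$ errs. Answer $\hat h$ up to and including that instance, and *unknown* beyond it. If there is no such example, answer $\hat h$ everywhere.

For fast rates we use a margin condition with a constant $\gamma\in(0,1)$.

**(M)** There is $\theta^*\in[\gamma,\frac12-\gamma]$ with $\int_{q\le\theta^*}q\,d\mu=\epsilon$. For $0<t\le\gamma$, each of the sets $\{\theta^*-t\le q<\theta^*\}$ and $\{\theta^*<q\le\theta^*+t\}$ has probability at least $\gamma t$. For all $t>0$, $\mu\{|q-\theta^*|\le t\}\le t/\gamma$.

**Theorem 2** *Let $N\ge2$ and use the plug-in base rule.*

*(a) For every $\mu$,*

$$\mathbb E\,PU(\hat y_{N,k})\le PU^*(\epsilon)+\frac1\epsilon\left(\frac{19}{\sqrt{N+1}}+\frac2{N+1}\sum_{i=2}^N\mathbb E\|\hat\eta_{\lceil i/2\rceil}-\eta\|_{L^1(\mu)}\right).$$

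*(b) If $\epsilon<L$, then*

$$\mathbb E\big[PE(\hat y^{\rm id}_{N,k})-PE(\hat y_{N,k})\big]\le\frac{132\,(1+\ln(N+1))}{(L-\epsilon)^2\,(N+1)}.$$

*(c) Suppose that (M) holds and that $\mathbb E|\hat\eta_n(x)-\eta(x)|^4\le r_n^2$ for all $n$ and almost all $x$. Then, with $C$ depending only on $\gamma$,*

$$\mathbb E\,PU(\hat y_{N,k})\le PU^*(\epsilon)+\frac CN\Big(\ln N+\sum_{n=1}^N r_n\Big).$$

There are estimators with $\mathbb E\|\hat\eta_n-\eta\|_{L^1(\mu)}\to0$ for every $\mu$ (Stone 1977). With such an estimator, and $\epsilon$ bounded away from zero, part (a) shows that $\mathbb E\,PU-PU^*(\epsilon)\to0$ for every $\mu$.

Part (b) measures how conservative the real algorithm is. For fixed $\epsilon<L$, its error is within $O(\ln N/N)$ in mean of a Beta variable whose standard deviation has order $N^{-1/2}$.

To compare with earlier machines, we isolate the property on which they rest. A *compression scheme of size* $\ell\ge1$ assigns a set $F(B)$ of examples to every set $B$ of $\ell$ examples, subject to one requirement. For each $n\ge\ell$, a sample $S$ of size $n$ almost surely has exactly one subset $B$ of size $\ell$ with

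$$(S\setminus B)\cap F(B)=\emptyset. \tag{3}$$

This follows from the condition $\mathcal A=\mathcal B$ in Theorem 2 of Campi (2010), with $F$ the complement of the map $t$ used there.

A *compression machine* first uses $n_0$ examples and an independent random seed, in any way, to choose a scheme of a given size $\ell$. It applies the scheme to the other $M=N-n_0$ examples. Its classifier depends on these only through $B$, and errs only inside $F(B)$. Tags are allowed. The certificate $\mu(F(B))$ is $Beta(\ell,M+1-\ell)$, and we call the machine *tuned to* $\epsilon$ if $\ell/(M+1)\le\epsilon$. GEM has $n_0=1$. For split conformal prediction, $n_0$ is the size of the training part.

Let $\mathcal P$ be the set of all $\mu$ satisfying (M) for which $x$ has a density on $[0,1]^d$ with values in $[\gamma,1/\gamma]$ and $\eta$ is $1/\gamma$-Lipschitz. The *excess* of an algorithm is

$$X=\sup_{\mu\in\mathcal P}\big(\mathbb E\,PU-PU^*(\epsilon)\big).$$

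**Theorem 3** *(a) With a histogram estimator, the real sweep algorithm has $X\le CN^{-2/(d+2)}$, where $C$ depends only on $d$ and $\gamma$.*

*Now let $0<\epsilon_0\le\epsilon\le1/20$, and let $\gamma$ be small enough in terms of $d$ and $\epsilon_0$. There is $c=c(d,\epsilon_0)>0$ such that:*

*(b) every algorithm with $\mathbb E\,PE\le\epsilon$ on $\mathcal P$ has $X\ge cN^{-2/(d+2)}$;*

*(c) every compression machine tuned to $\epsilon$ has*

$$X\ge c\min\big\{N^{-2/(d+3)},\,(1+n_0)^{-2/(d+2)}\big\}.$$

Thus the full law of Theorem 1 costs at most a constant factor more than control of the mean error alone. A compression machine can match this only if $n_0$ is proportional to $N$. At the same mean error, that multiplies the variance of its Beta law by $(N+2)/(N-n_0+2)$. Part (c) makes no claim about block constructions that are not compression schemes.

## 5 Proofs

### 5.1 Proof of Theorem 1

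We begin with a counting result that does not involve classification.

Let $Z$ be a measurable space and $\tau$ a real function on it. A *coloring rule* takes a list $V$ of $i\le N$ points, a set $K\subseteq\{1,\dots,N+1\}$ of size $N+1-i$, and a point $z$. It returns a color $\chi(V,K,z)\in K$.

Given $N$ points $z_1,\dots,z_N$ with increasing values $t_i=\tau(z_i)$, color $Z$ as follows. Start from $K_0=\{1,\dots,N+1\}$. A point $z$ with $t_i<\tau(z)\le t_{i+1}$ receives the color $\chi(V_i,K_i,z)$. The set $K_{i+1}$ is $K_i$ with the color of $z_{i+1}$ removed. A color is therefore retired as soon as one of the $N$ points receives it.

**Proposition 1** *Let $T$ be a set of $N+j$ points with distinct values of $\tau$. For $S\subseteq T$ of size $N$, let $j_l(S)$ count the points of $T\setminus S$ that have color $l$ in the coloring generated by $S$. Then*

$$S\mapsto\big(j_1(S),\dots,j_{N+1}(S)\big)$$

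*is a bijection onto the set of vectors of nonnegative integers with sum $j$.*

*Proof* Both sets have $\binom{N+j}N$ elements, so it suffices to recover $S$ from its image. Go through $T$ in increasing order of $\tau$. Suppose we know which points before $z$ belong to $S$. This determines the color $l$ of $z$, whether or not $z\in S$. It also determines the number $b$ of earlier points of $T\setminus S$ with color $l$.

If $z\notin S$, then $z$ is itself counted in $j_l(S)$, so $b<j_l(S)$. If $z\in S$, then color $l$ is retired and no later point receives it, so $b=j_l(S)$. Hence the image decides whether $z\in S$, and induction completes the proof. □

**Theorem 4** *Let the $N$ points be independent with law $\mu$, and let $\tau$ have no atoms under $\mu$. Let $\xi_l$ be the $\mu$-measure of the set of points with color $l$. For every coloring rule, $(\xi_1,\dots,\xi_{N+1})$ is uniformly distributed on the simplex.*

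*Proof* Draw $j$ further independent points, and let $T$ be the set of all $N+j$ points. Their $\tau$ values are almost surely distinct. Given $T$, the original $N$ points form a uniformly random subset. By Proposition 1, the vector of color counts of the new points takes each possible value with probability $1/\binom{N+j}N$.

Given the original points, the same vector is multinomial with parameters $j$ and $\xi$. Therefore, whenever $j_1+\dots+j_{N+1}=j$,

$$\mathbb E\prod_l\xi_l^{j_l}=\frac{\prod_l j_l!}{j!\binom{N+j}N}=\frac{N!\,\prod_lj_l!}{(N+j)!}.$$

These are the mixed moments of the uniform law on the simplex. A law with compact support is determined by its moments. □

We now deduce Theorem 1. Let $Z$ be the space of examples. For a list $V$ of length $i$, put $n=N+1-i$. For $0\le a<n$, let $E(V,a)$ be the set on which $\mathcal A(V,a/n)$ errs, and let $E(V,n)=Z$. Then

$$\emptyset=E(V,0)\subseteq E(V,1)\subseteq\dots\subseteq E(V,n)=Z.$$

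Define $\chi(V,K,z)$ as the $a$-th smallest element of $K$, where $a$ is the least index with $z\in E(V,a)$. By construction, for every $k$,

$$\chi(V,K,z)\le k\iff z\in E\big(V,\,|K\cap\{1,\dots,k\}|\big). \tag{4}$$

We claim that the algorithm with parameter $k$ has $a_i=|K_i\cap\{1,\dots,k\}|$. This holds for $i=0$. Assume it for $i$. The budget drops exactly when $z_{i+1}\in E(V_i,a_i)$. By (4), this happens exactly when the retired color is at most $k$, which proves the claim for $i+1$.

On $\mathcal R_i$ the ideal classifier errs precisely on $E(V_i,a_i)$. By (4), its whole error set is the union of the colors $1,\dots,k$. The coloring does not depend on $k$, so

$$PE(\hat y^{\rm id}_{N,k})=\xi_1+\dots+\xi_k\qquad\text{for all }k.$$

The partial sums of a uniform point of the simplex are distributed as uniform order statistics. Finally, the error set of the real classifier is contained in that of the ideal one. □

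### 5.2 Proof of Theorem 2

Tags are independent of the examples. Hence $z_1,\dots,z_N$, taken in tag order and without their tags, are independent with law $\mu$. They are also independent of the $N+1$ spacings of the tags, each of which has mean $1/(N+1)$. Write $e_i=PE(g_i)$, and let $\operatorname{av}$ denote the average over $i=0,\dots,N$. Then

$$\mathbb E\,PU(\hat y_{N,k})=\operatorname{av}\mathbb E\,PU(g_i),\qquad \mathbb E\,PE(\hat y_{N,k})=\operatorname{av}\mathbb E e_i. \tag{5}$$

By Theorem 1 the ideal error has mean $\epsilon$, so

$$0\le\epsilon-\operatorname{av}\mathbb Ee_i\le\operatorname{av}\mathbb P\{\rho_i=1\}. \tag{6}$$

*Step 1: calibration.* For $i\ge2$, consider the classifiers that answer $\hat h$ on an initial segment of the order used by the plug-in rule. Let $\beta_i$ be $1/m$ plus the largest absolute difference between their true error and their empirical error on the $m$ calibration examples. Put $\beta_0=\beta_1=1$.

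The error sets form a chain that is independent of the calibration examples. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990), the largest difference exceeds $t$ with probability at most $2e^{-2mt^2}$. Its second moment is thus at most $1/m$. Since $m\ge(i+1)/4$, we obtain for all $i$

$$\mathbb E\beta_i^2\le 16/(i+1). \tag{7}$$

By construction, $e_i\le\rho_i+\beta_i$. Moreover, either $e_i\ge\rho_i-\beta_i$ or $g_i$ answers everywhere. In the latter case $e_i\ge L$. Consequently,

$$\rho_i\le L\ \Longrightarrow\ |e_i-\rho_i|\le\beta_i. \tag{8}$$

*Step 2: the budget.* For $i<N$, let $I_i=a_i-a_{i+1}$ and $p_i=\mathbb E[I_i\mid V_i]$. Then $p_i=e_i$ if $\rho_i<1$, and $p_i=1$ otherwise. In both cases $p_i\le\rho_i+\beta_i$. Since $\rho_{i+1}-\rho_i=(\rho_i-I_i)/(N-i)$,

$$\rho_i-\epsilon=Y_i+\sum_{j<i}\frac{\rho_j-p_j}{N-j},\qquad Y_i=\sum_{j<i}\frac{p_j-I_j}{N-j}.$$

Define

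$$H_i=\sum_{j<i}\frac{\beta_j}{N-j},\qquad S_i=\max_{j\le i}|Y_j|+H_i.$$

We always have $\rho_i\ge\epsilon-S_i$. Since $S_i$ is nondecreasing, (8) and induction also give

$$S_i\le L-\epsilon\ \Longrightarrow\ |\rho_j-\epsilon|\le S_j\ \text{ for all }j\le i. \tag{9}$$

The sequence $Y_i$ is a martingale, and each $I_j$ has conditional variance at most $1/4$. Doob's inequality yields

$$\mathbb E\max_{j\le i}Y_j^2\le\sum_{j<i}(N-j)^{-2}\le \frac2{N+1-i}.$$

Exchanging the order of summation gives $\sum_iH_i\le\sum_j\beta_j$. The dual Hardy inequality, $\sum_{n\ge1}(\sum_{l\ge n}b_l/l)^2\le4\sum_lb_l^2$, gives $\sum_iH_i^2\le4\sum_j\beta_j^2$. Together with (7), these bounds yield

$$\operatorname{av}\mathbb E(S_i+\beta_i)\le\frac{2\sqrt2+16}{\sqrt{N+1}},\qquad \operatorname{av}\mathbb ES_i^2\le\frac{132\,(1+\ln(N+1))}{N+1}. \tag{10}$$

*Step 3: part (a).* For $i\ge2$, the classifier $g=g_i$ is a *threshold classifier*: for some $\theta\in[0,\frac12]$, it answers $\hat h$ where $\hat q<\theta$, abstains where $\hat q>\theta$, and does one or the other where $\hat q=\theta$.

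Put $\Delta=|\hat\eta-\eta|$, and let $\widehat{PE}$ be the error computed with $\hat\eta$ in place of $\eta$. For every classifier, $|\widehat{PE}-PE|\le\|\Delta\|_1$. Also, $g$ minimizes $\widehat{PE}+\theta\,PU$, since it does so at each $x$. Hence

$$PU(g')<PU(g)\ \Longrightarrow\ PE(g')\ge PE(g)-2\|\Delta\|_1.$$

Take any $g''$ with $PE(g'')\le\epsilon$, and any $t\le\epsilon$ with $t>(\epsilon-PE(g)+2\|\Delta\|_1)_+$. Let $g'$ abstain with probability $t/\epsilon$ and follow $g''$ otherwise. Then $PE(g')\le\epsilon-t<PE(g)-2\|\Delta\|_1$. It follows that $PU(g)\le PU(g')\le PU(g'')+t/\epsilon$. Therefore

$$PU(g)\le PU^*(\epsilon)+\big(\epsilon-PE(g)+2\|\Delta\|_1\big)_+/\epsilon,$$

and this is trivially true when no such $t$ exists.

By Steps 1 and 2, either $PU(g_i)=0$ or $e_i\ge\epsilon-S_i-\beta_i$. Thus

$$PU(g_i)\le PU^*(\epsilon)+(S_i+\beta_i+2\|\Delta\|_1)/\epsilon.$$

For $i\le1$ this holds without the last term, since $\beta_i=1$. Now (5) and (10) give (a).

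*Step 4: part (b).* Since $L\le1/2$, (9) shows that $\rho_i=1$ implies $S_i>L-\epsilon$. Part (b) follows from (6), Markov's inequality and (10).

*Step 5: part (c).* Chow's classifier answers the Bayes label on $\{q\le\theta^*\}$ and abstains elsewhere. It minimizes $PE+\theta^*PU$ at each $x$ and has error $\epsilon$, so it attains $PU^*(\epsilon)$. Thus

$$G(g):=\theta^*\big(PU(g)-PU^*(\epsilon)\big)+PE(g)-\epsilon \tag{11}$$

lies in $[0,1]$ for every $g$. Let $R$ be the set where $g$ answers, and let $W\subseteq R$ be the set where its label has conditional error above $1/2$. Then

$$G(g)=\int_{R\,\triangle\,\{q\le\theta^*\}}|q-\theta^*|\,d\mu+\int_W(1-2q)\,d\mu. \tag{12}$$

In the rest of this step, $C$ denotes constants depending only on $\gamma$.

**Lemma 1** *Assume (M). Put $D=\{|q-\theta^*|\le2\Delta\}$ and*

$$\Gamma=\int_D|q-\theta^*|\,d\mu+\mu\{\Delta\ge\gamma/2\}.$$

*Every threshold classifier satisfies $G(g)\le C\big(\Gamma+(PE(g)-\epsilon)^2\big)$.*

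*Proof* Let $s=|\theta-\theta^*|$ and $s'=\min(s,\gamma)/2$. We use three facts.

- By (M), at least half the mass of $D$ has $|q-\theta^*|\ge\gamma\mu(D)/2$. Hence $\mu(D)^2\le4\Gamma/\gamma$.
- On $W$ we have $\Delta\ge\frac12-\theta$. Hence $W\subseteq\{\Delta\ge\gamma/2\}$ whenever $\theta\le\theta^*+\gamma/2$.
- Since $|\hat q-q|\le\Delta$, outside $D$ the ratio $(\hat q-\theta^*)/(q-\theta^*)$ lies strictly between $1/2$ and $3/2$.

If $\theta\ge\theta^*$, the third fact gives $R\supseteq\{q\le\theta^*+s'\}\setminus D$. So

$$PE(g)\ge\epsilon+\gamma^2s'-\mu(D).$$

If $\theta<\theta^*$, it gives $R\subseteq\{q<\theta^*-s'\}\cup D$. So

$$PE(g)\le\epsilon-\gamma^2s'/2+\mu(D)+\Gamma.$$

Since $\Gamma\le2$, in both cases $s'^2\le C(\Gamma+(PE(g)-\epsilon)^2)$.

If $s>\gamma/2$, then $G(g)\le1\le Cs'^2$. Suppose that $s\le\gamma/2$. By the third fact, the symmetric difference in (12) is contained in $D\cup\{|q-\theta^*|\le2s\}$. Hence $G(g)\le\Gamma+4s^2/\gamma\le\Gamma+Cs'^2$. □

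We next show that $\mathbb E\Gamma\le Cr$ when $\mathbb E\Delta(x)^4\le r^2$ almost everywhere. The region $|q-\theta^*|\le\sqrt r$ contributes at most $r/\gamma$ to the integral. Consider, for $l\ge0$, the shell

$$2^l\sqrt r<|q-\theta^*|\le2^{l+1}\sqrt r.$$

By Markov's inequality, a point of this shell lies in $D$ with probability at most $16^{1-l}$. By (M), the shell contributes at most $16^{1-l}4^{l+1}r/\gamma$, which is summable over $l$. Finally, $\mathbb P\{\Delta(x)\ge\gamma/2\}\le4r/\gamma^2$.

Condition (M) gives $L-\epsilon\ge\gamma^3$. If $S_i\le L-\epsilon$, then (8) and (9) give $|e_i-\epsilon|\le S_i+\beta_i$. Otherwise $|e_i-\epsilon|\le1\le S_i/\gamma^3$. By (7) and (10), $\operatorname{av}\mathbb E(e_i-\epsilon)^2\le C\ln N/N$.

From (5) and (11),

$$\theta^*\big(\mathbb E\,PU(\hat y_{N,k})-PU^*(\epsilon)\big)=\operatorname{av}\mathbb EG(g_i)+\big(\epsilon-\operatorname{av}\mathbb Ee_i\big).$$

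Bound the first term by Lemma 1 for $i\ge2$ and by $G\le1$ for $i\le1$. Bound the second by part (b). Each $r_n$ occurs at most twice, and (c) follows. □

### 5.3 Proof of Theorem 3

*Part (a).* Partition $[0,1]^d$ into cubes of side $b=1/\lceil n^{1/(d+2)}\rceil$. Let $\hat\eta_n$ be the average label in each cube, or $1/2$ if the cube is empty. Given that the cube of $x$ holds $\nu$ examples, the fourth moment of $\hat\eta_n(x)-\eta(x)$ is at most $C(b^4+(1+\nu)^{-2})$. The count $\nu$ is binomial with mean at least $n\gamma b^d$, so $\mathbb E(1+\nu)^{-2}\le2(n\gamma b^d)^{-2}$. Theorem 2(c) therefore applies with $r_n=Cn^{-2/(d+2)}$. Since $2/(d+2)<1$, this gives (a).

For the lower bounds, $c$ and $C$ denote positive constants depending only on $d$ and $\epsilon_0$.

*A family of distributions.* Let $1/w\ge240$ be an integer and put $J=w^{-(d-1)}$. Tile the strip $|x^{(1)}-\frac12|\le w$ of $[0,1]^d$ by $J$ pairs of cubes $Q_j^+,Q_j^-$ of side $w$. Define

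$$\psi_j(x)=48\big[\operatorname{dist}(x,\mathbb R^d\setminus Q_j^+)-\operatorname{dist}(x,\mathbb R^d\setminus Q_j^-)\big].$$

For $\sigma\in\{-1,1\}^J$, put $\psi=\sum_j\sigma_j\psi_j$. Then $\int\psi=0$ and $|\psi|\le24w\le1/10$.

Let $\mu_\sigma$ have density $8\epsilon x^{(1)}$ on label $1$ and density $1+\psi-8\epsilon x^{(1)}\ge1/2$ on label $0$. These distributions are mutually absolutely continuous, and they differ only on label $0$. We have

$$q=\eta=\frac{8\epsilon x^{(1)}}{1+\psi}\le\frac49,$$

and $\eta$ is $25$-Lipschitz.

We check (M). Let $\theta\in[3\epsilon,5\epsilon]$. The function $8\epsilon x^{(1)}-\theta(1+\psi)$ is affine outside the strip and on each of $2d$ pieces of every cube. On each piece it has a partial derivative of modulus at least $8\epsilon$. Consequently,

$$\mu_\sigma\{|q-\theta|\le t\}\le Ct(1+Jw^{d-1})=2Ct.$$

In particular, $\theta\mapsto\int_{q\le\theta}q\,d\mu_\sigma$ is continuous on $[3\epsilon,5\epsilon]$. At $\theta=4\epsilon(1+u)$ it differs from $\epsilon(1+u)^2$ by at most $8\epsilon w$, the mass of label $1$ in the strip. Taking $u=\pm6w$ shows that it equals $\epsilon$ at some $\theta^*$ with

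$$|\theta^*-4\epsilon|\le24\epsilon w.$$

Along each line parallel to the first axis, the Lipschitz function $q$ goes from $0$ to $8\epsilon$. It therefore spends length at least $t/25$ in any subinterval of $[0,8\epsilon]$ of length $t$. This gives the lower bounds in (M). Thus $\mu_\sigma\in\mathcal P$ for all small enough $\gamma$, uniformly in $w$ and $\sigma$.

*Reduction to testing.* Call the concentric cube of side $w/2$ the *core* of a cube. On a core, $|\psi|\ge12w$. There, $q\le4\epsilon(1-8w)$ if $\psi>0$, and $q\ge4\epsilon(1+8w)$ if $\psi<0$. Hence $|q-\theta^*|\ge8\epsilon w$ on every core. Flipping $\sigma_j$ reverses Chow's choice between answering and abstaining on both cores of pair $j$.

Let $\alpha_j$ be the fraction of the volume of these two cores on which a classifier makes the choice opposite to Chow's, averaged over any tags. By (12), $G\ge cw^{d+1}\sum_j\alpha_j$. If $\mathbb E\,PE\le\epsilon$, then (11) gives $X\ge\mathbb E_\sigma G$.

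Let $\sigma^j$ be $\sigma$ with its $j$-th sign flipped. Let $K_{\sigma,j}$ be the Kullback–Leibler divergence between the laws, under $\sigma$ and $\sigma^j$, of the data on which the classifier depends. Pinsker's inequality gives

$$\mathbb E_\sigma\alpha_j+\mathbb E_{\sigma^j}\alpha_j\ge1-\sqrt{K_{\sigma,j}/2}.$$

Average over $\sigma$ and $j$, and write $\bar K$ for the average of $K_{\sigma,j}$. Since $Jw^{d+1}=w^2$,

$$\bar K\le1/2\ \Longrightarrow\ X\ge cw^2. \tag{13}$$

*Part (b).* Let $Z_j=\{x\in Q_j^+\cup Q_j^-,\ y=0\}$. The ratio $\lambda=d\mu_\sigma/d\mu_{\sigma^j}$ equals $1$ outside $Z_j$, and $|\lambda-1|\le96w\le0.4$ on $Z_j$. Bounding the divergence by the $\chi^2$ distance gives $K_{\sigma,j}\le CNw^{d+2}$. Take $w$ to be a small multiple of $N^{-1/(d+2)}$ and apply (13).

*Part (c).* The classifier depends only on the seed, the $n_0$ initial examples, and $B$. Condition on the first two, and write $\mu=\mu_\sigma$ and $\mu'=\mu_{\sigma^j}$. By (3), for a sample of size $n$, the set $B$ listed in random order has density

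$$\binom n\ell\big(1-\mu(F(B))\big)^{n-\ell} \tag{14}$$

with respect to $\mu^\ell$.

Let $B$ be computed from the $M$ remaining examples and $B'$ from the first $M-1$ of them. This is possible because $1\le\ell\le(M+1)/20$. Put $F'=F(B')$. By the uniqueness in (3), the last example is outside $B$ exactly when it is outside $F'$, and in that case $B=B'$. By symmetry, for bounded functions $u$ and $v$,

$$\mathbb E\sum_{z\in B}u(z)=M\,\mathbb E\int_{F'}u\,d\mu,\qquad (M-\ell)\,\mathbb Ev(B)=M\,\mathbb E\big[(1-\mu(F'))\,v(B')\big]. \tag{15}$$

By (14) and (15), the divergence between the two laws of $B$ equals

$$M\,\mathbb E\left[\int_{F'}\ln\lambda\,d\mu+(1-\mu(F'))\ln\frac{1-\mu(F')}{1-\mu'(F')}\right],$$

where the second term is zero if $\mu(F')=1$. The bracket is the divergence between $\mu$ and $\mu'$ after the complement of $F'$ is merged into one point. It is at most the corresponding $\chi^2$ distance,

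$$\int_{F'}(\lambda-1)^2d\mu'+\frac{(\mu(F')-\mu'(F'))^2}{1-\mu'(F')}.$$

The difference $|\mu(F')-\mu'(F')|$ is bounded both by $Cw\,\mu(F'\cap Z_j)$ and by $Cw(1-\mu'(F'))$. So the bracket is at most $Cw^2\mu(F'\cap Z_j)$. The sets $Z_j$ are disjoint. Removing the conditioning by the chain rule, we obtain

$$\frac1J\sum_jK_{\sigma,j}\le Cn_0w^{d+2}+Cw^{d+1}M\,\mathbb E\,\mu(F'\cap\{y=0\}). \tag{16}$$

It remains to show that the last expectation is small when the excess is small. Let $g$ be the output of the machine, and put $\pi=\mu(F(B)\cap\{y=0\})$. Since $g$ errs only inside $F(B)$, we have $\mu\{g=1,y=0\}\le\pi$. Since $\eta\le4/9$, it follows that $\mu\{g=1,y=1\}\le4\pi/5$.

Change every answer $1$ of $g$ to $0$. This leaves $PU$ unchanged and produces an error of at most $\mu(F(B))-\pi/5$. Apply $G\ge0$ to the modified classifier and use $\mathbb E\,\mu(F(B))=\ell/(M+1)\le\epsilon$. The result is

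$$\mathbb E\pi\le5X. \tag{17}$$

Since (14) integrates to one for every $n$,

$$\mathbb E(1-\mu(F'))^p=\binom{M-1}\ell\Big/\binom{M-1+p}\ell,\qquad p=1,2,\dots$$

Thus $\mu(F')$ is $Beta(\ell,M-\ell)$. Its mean is at most $1/10$ and its variance is at most $1/(4M)$. By Chebyshev's inequality, $\mathbb P\{\mu(F')>1/2\}\le2/M$. The second identity in (15), with $v=\pi$, now gives

$$\mathbb E\,\mu(F'\cap\{y=0\})\le2\,\mathbb E\pi+2/M.$$

Combining this with (16) and (17),

$$\bar K\le C\big(n_0w^{d+2}+Nw^{d+1}X+w^{d+1}\big).$$

Choose $1/w=\big\lceil C_1\max\{N^{1/(d+3)},(1+n_0)^{1/(d+2)}\}\big\rceil$ with $C_1\ge240$ large. If $X\le w^2$, then $\bar K\le1/2$, and (13) gives $X\ge cw^2$. Otherwise $X>w^2$. In both cases (c) follows. □
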